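# Concave Statistical Utility Bandits below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which the learner is scored by a concave functional of the empirical distribution of its $T$ rewards. Rewards lie in $[0,1]^D$, and the utility is only assumed Lipschitz for the dual of the $\alpha$-Hölder norm. The arms are chosen arbitrarily and then slightly contaminated by random densities of smoothness $s$. We show that the minimax regret is $T^{1-\kappa}$, up to logarithmic factors, where
$$\kappa=\min\Big\{1,\ \frac{\alpha}{D},\ \frac{\alpha+s}{D+2s}\Big\}.$$
One policy attains this rate for every $s$, with no assumption of differentiability, curvature, gaps or uniqueness. The lower bound holds even relative to the best finite-horizon policy. For Wasserstein-Lipschitz utilities on an interval the rate is $T^{s/(2s+1)}$, and it is polylogarithmic when $s=0$. In the same model, every stationary policy can lose order $\sqrt T$.

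## 1 Introduction

A sampling strategy is sometimes judged by the whole distribution of the rewards it collects, for instance by their spread or their distance to a target law. Carrasco and Cholaquidis [1] model this with a concave statistical utility $\mathfrak U$. They show that a stationary mixture of arms is optimal over an infinite horizon. They then use influence functions to learn the best mixture in a truncated simplex, with regret $O(\sqrt T)$. Sharper rates and wider classes of utilities are among their open directions.

For the mean, $\sqrt T$ describes only the worst case: under a smooth prior the regret has order $\log^2T$ [2]. It is not clear that a statistical utility allows any such gain. The empirical law fluctuates at scale $T^{-1/2}$ in infinitely many directions, and the learner controls only $K-1$ of them. Moreover, the optimum can lie on a kink of the utility, and stay on it when the arms are perturbed.

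We determine how much can be gained. Theorems 2 and 3 give the minimax regret $T^{1-\kappa}$ stated in the abstract, which has three consequences.

- Bounded real rewards, with the variance and Wasserstein examples of [1], are covered by $\alpha=D=1$. Every concave $W_1$-Lipschitz utility then admits regret $\tilde O(T^{s/(2s+1)})$.
- Contamination improves the exponent exactly when $\alpha>D/2$. Estimating an $s$-smooth density in the same metric has exponent $\min\{1/2,(\alpha+s)/(D+2s)\}$ [3]. The bandit problem is not subject to this cap at $1/2$.
- The reduction to stationary policies loses the gain. Stationary policies can remain at $\sqrt T$, and so can the surrogate regret analyzed in [1] (Proposition 1).

The proof has two parts. First, we show that the optimal value has a second-order expansion on average over the contamination, with a remainder bound that does not depend explicitly on the dimension. This bound covers the directions produced by sampling noise, but not a whole confidence ball. Second, we build an optimistic policy whose analysis needs only those directions. It calibrates one scalar bonus by evaluating its plug-in influence function on held-out rewards, and it corrects the sampling error of each phase during the next.

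Earlier fast rates rely on additional structure. Cassel, Mannor and Zeevi [4] treat quasiconvex criteria, for which one arm is asymptotically optimal. Berthet and Perchet [5] assume smoothness together with strong convexity or a gap. Logarithmic bounds for bandits with knapsacks were obtained under nondegeneracy of a linear program [6, 7], and [6] also shows that static randomization loses $\sqrt T$ there. For general Lipschitz concave functions of finitely many means, Agrawal and Devanur [8] obtain $\tilde O(\sqrt T)$. Specific mixture objectives are studied in [9, 10]. We know of no earlier bound below $\sqrt T$ for the nonparametric classes considered here.

We borrow several ideas. The perturbation model follows smoothed analysis [11], and correcting past fluctuations comes from re-solving heuristics [12, 7]. Extremes of independent estimates serve as confidence bounds in [13, 14]. The lower bound uses moment matching, as in [15].

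Section 2 sets up the model. Sections 3–6 prove a general bound for utilities of finitely many statistics, whose number does not enter the bound. Section 7 applies it to nonparametric utilities, Section 8 proves the lower bound, and Section 9 concludes.

### 1.1 Notation

We write $Pf=\int f\,dP$ and $x_+=\max(x,0)$. The simplex in $\mathbb R^K$ is $\Delta$, and $E_{ik}=e_ie_k^\top$. A *dyadic* number is an integer power of 2. Throughout, $K\ge2$ and $T\ge3$. Positive constants $c,C$ may change from line to line.

## 2 Statistical utility bandits with perturbed arms

### 2.1 Sampling model and regret

The arms are unknown laws $P^1,\dots,P^K$ on $[0,1]^D$. A policy $\pi$ knows $\mathfrak U$ and $T$. In round $t$ it selects an arm $\mathsf A_t$ and observes $\mathsf R_t\sim P^{\mathsf A_t}$. Let $\mathsf P_T^\pi$ be the empirical law of the rewards, $P^w=\sum_kw_kP^k$, and $U^\star=\max_{w\in\Delta}\mathfrak U(P^w)$. For fixed arms define
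$$\mathrm{Reg}(T)=T\big(U^\star-\mathbb E\,\mathfrak U(\mathsf P_T^\pi)\big),\qquad 
\mathrm{Reg}^\circ(T)=T\Big(\sup_{\pi'}\mathbb E\,\mathfrak U(\mathsf P_T^{\pi'})-\mathbb E\,\mathfrak U(\mathsf P_T^\pi)\Big).$$
The first benchmark is the infinite-horizon optimum of [1]. The second is the finite-horizon oracle of [4].

For concave $\mathfrak U$, Jensen's inequality gives $0\le\mathrm{Reg}^\circ\le\mathrm{Reg}$. We bound $\mathrm{Reg}$ from above and $\mathrm{Reg}^\circ$ from below. An outer expectation, as in $\mathbb E[\mathrm{Reg}(T)]$, averages over the random arms.

### 2.2 Utilities

Fix $\alpha>0$ and a tensor Cohen–Daubechies–Vial wavelet basis on $[0,1]^D$ of regularity greater than $\alpha$; see [16] and [17, Section 4.3]. Let level $0$ be an orthogonal basis of the mean-zero part of the coarsest scaling space. After rescaling and relabeling, we obtain functions $\psi_i$, $i\in\mathcal I_j$, $j\ge0$, with these properties.

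- They are orthogonal to each other and to constants, and $|\psi_i|\le1$.
- We have $\int\psi_i^2=c_12^{-jD}$ for $i\in\mathcal I_j$, and $|\mathcal I_j|\asymp2^{jD}$.
- Each level splits into at most $C_0$ groups of functions with pairwise disjoint supports.

Put
$$d_\alpha(P,Q)=\sum_{j\ge0}2^{-j\alpha}\sum_{i\in\mathcal I_j}|P\psi_i-Q\psi_i|.$$
By the wavelet characterization of Besov spaces, $d_\alpha$ is equivalent to $\sup_f|Pf-Qf|$ over the unit ball of the Hölder–Zygmund space $B^\alpha_{\infty\infty}$. In particular $W_1\le Cd_1$.

Let $\mathcal U_\alpha$ be the class of all concave utilities that are 1-Lipschitz for $d_\alpha$.

### 2.3 Perturbed arms

Fix $s\ge0$ and $\sigma\in(0,1/2]$. An adversary chooses arbitrary base laws $P_0^1,\dots,P_0^K$. The arms are
$$P^k=(1-\sigma)P_0^k+\sigma Q^k,\qquad 
\frac{dQ^k}{dx}=1+\frac1{16C_0}\sum_{j\ge0}\frac{2^{-js}}{(j+1)^4}\sum_{i\in\mathcal I_j}\xi_{ik}\psi_i,\tag{1}$$
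where the $\xi_{ik}$ are independent and uniform on $[-1,1]$. They are drawn once, before the first round. The density of $Q^k$ lies in $[7/8,9/8]$, and it has smoothness $s$ whenever the basis is regular enough.

### 2.4 Stationary policies

**Proposition 1.** There are $\mathfrak U\in\mathcal U_\alpha$ and base laws such that, for all large $T$:

1. every stationary policy has $\mathrm{Reg}(T)\ge c\sqrt T$, for every realization of (1);
2. every policy, with action probabilities $\mathsf w_t$, has $\mathbb E\sum_{t\le T}\big(U^\star-\mathfrak U(P^{\mathsf w_t})\big)\ge c\sqrt T$.

*Proof.* Take $\psi$ of level $0$ and $\mathfrak U(P)=-|P\psi|$. Give arm 1 the base density $1+\psi/2$ and the other arms $1-\psi/2$. Then $P^1\psi>0>P^2\psi$, so $U^\star=0$, and all densities are at least $1/2$.

Under a stationary policy the variables $\psi(\mathsf R_t)$ are iid and bounded, with variance at least $c_1/2$. The Berry–Esseen theorem gives the first claim.

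For the second, add $\psi/(4\sqrt T)$ to every density. The laws of the history under the two instances have Kullback–Leibler divergence at most $1/8$, hence total variation at most $1/4$. On each history, the two values of $\sum_t|P^{\mathsf w_t}\psi|$ add up to at least $c_1\sqrt T/4$. Their expectations therefore add up to at least $c\sqrt T$. The shift translates $K$ of the variables $\xi_{ik}$ by $O(T^{-1/2})$, which keeps them in $[-1,1]$ with probability tending to one. Averaging over $\xi$ proves the claim. ∎

## 3 Influence functions and second-order remainders

Sections 3–6 use the following two assumptions in place of the wavelet model.

**Assumption 1.** The family $\phi=(\phi_i)_{i\in\mathcal I}$ is finite, $|\phi_i|\le1$, and it splits into $J$ groups, each with pairwise disjoint supports. There are weights $L_i\in(0,1]$ such that the norm $\|x\|_L=\sum_iL_i|x_i|$ satisfies $\|\phi(r)\|_L\le1$ for all $r$. Finally $\mathfrak U(P)=F(P\phi)$, where $F:\mathbb R^{\mathcal I}\to\mathbb R$ is concave and 1-Lipschitz for $\|\cdot\|_L$.

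Let $M$ be the matrix with columns $\mu_k=P^k\phi$.

**Assumption 2.** The arms are random. The entries of $M$ are independent, and $M_{ik}$ is uniform on a fixed interval of length $2\tau_i\ge0$. There are constants $\nu_i$ with $P^k(\phi_i\ne0)\le\nu_i$ almost surely for all $i,k$.

With the convention $\nu_i/0=\infty$, set
$$V=\sum_{i\in\mathcal I}L_i\min\Big\{\frac{\nu_i}{\tau_i},\sqrt{\nu_iT}\Big\}.$$
We write $a\lesssim b$ for $a\le C(KJ\log T)^Cb$ with $C$ universal.

Let $v(M)=\max_{w\in\Delta}F(Mw)$. The optimality conditions provide a maximizer $w^\star$ and a supergradient $\lambda$ of $F$ at $Mw^\star$ such that $\langle\lambda,\mu_k-Mw^\star\rangle\le0$ for all $k$. We fix a Borel choice of $(w^\star,\lambda)$ for every matrix. The function $r\mapsto\langle\lambda,\phi(r)-Mw^\star\rangle$ plays the role of the influence function at the optimum. Every supergradient satisfies $|\lambda_i|\le L_i$.

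Define
$$\ell(w,x)=v(M)+\langle\lambda,x\rangle-F(Mw+x),\qquad \omega(x)=\min_{w\in\Delta}\ell(w,x),$$
$$\delta(x)=\omega(x)+\omega(-x)=2v(M)-v(M+x\mathbf 1^\top)-v(M-x\mathbf 1^\top).$$
These functions are convex and nonnegative, and $\ell(w^\star,0)=0$. Moreover
$$|\ell(w,x)-\ell(w',x')|\le\|w-w'\|_1+2\|x-x'\|_L,\qquad \delta(x)\le2\|x\|_L.\tag{2}$$
Thus $\omega(x)$ is the remainder left by a shift $x$ once the mixture has been re-optimized.

**Lemma 1.** Let $\bar w$ be the vector of sampling proportions after $T$ rounds, and let $\bar z=T^{-1}\sum_t(\phi(\mathsf R_t)-\mu_{\mathsf A_t})$. For fixed arms, $\mathrm{Reg}(T)=T\,\mathbb E\,\ell(\bar w,\bar z)$.

*Proof.* We have $\mathsf P_T^\pi\phi=M\bar w+\bar z$ and $\mathbb E\bar z=0$. ∎

## 4 The calibrated influence-function algorithm

Set
$$H=\lceil13(K+4)\log T\rceil,\quad B=H+1,\quad m=T/B-K\log_2T,\quad m_p=2^{-p}m.$$
A *block* of arm $k$ consists of $B$ pulls, one for each of the *streams* $h=0,\dots,H$. Stream $0$ is used for fitting and the others are held out.

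**Algorithm 1.** Put $y_1=0$. Run the following phases $p=1,\dots,\lfloor\log_2m\rfloor$; there are none if $m<2$.

1. Start with empty streams and counters $c_k=1$. Draw one block from each arm.
2. Run a continuous clock from $0$ to $m_p$, during which the vector $c$ moves with velocity $\hat w\in\Delta$. Draw a block from arm $k$ whenever $c_k$ reaches the next integer. The velocity is chosen as follows.
   - Let $n_k$ be the largest dyadic number not exceeding $c_k$, and $r_k=n_k^{-1/2}$. Let $\hat\mu_k^h$ be the mean of $\phi$ over the first $n_k$ rewards of arm $k$ in stream $h$. Let $\hat M$ have columns $\hat\mu_k^0$.
   - For each dyadic $q\in[1/T,4T]$, find a maximizer $w^q\in\Delta$ of
   $$F(\hat Mw+y_p)+\sum_kw_k(qr_k+2r_k^2).\tag{3}$$
   Find also a supergradient $\lambda^q$ of $F$ at $\hat Mw^q+y_p$ such that $w^q$ maximizes $\sum_kw_k(\langle\lambda^q,\hat\mu_k^0\rangle+qr_k+2r_k^2)$. Both are Borel functions of the data in (3).
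   - Say that $q$ *passes* if $\langle\lambda^q,\hat\mu_k^h-\hat\mu_k^0\rangle\le qr_k$ for all $k,h$. Use $\hat w=w^q$ for the smallest passing $q$.
3. Let column $k$ of $\bar M$ be the mean of $\phi$ over all rewards of arm $k$ in this phase. Set
$$y_{p+1}=\frac1{m_{p+1}}\int_0^{m_p}(\bar M-\hat M)\hat w\,dt.\tag{4}$$

Any remaining rounds are played arbitrarily.

The largest $q$ always passes, and $\hat w$ changes only when some $n_k$ doubles. Phase $p$ uses at most $B(m_p+K)$ rounds, so the horizon is respected, and $T-B\sum_pm_p\lesssim1$. Each doubling of $c_k$ contributes 1 to $\int\hat w_kr_k^2\,dt$. Hence in every phase
$$\int_0^{m_p}\sum_k\hat w_kr_k^2\,dt\le K_T:=K(1+\log_2T).\tag{5}$$

For the analysis, generate every stream in advance as an infinite iid sequence. Write
$$b_k(\lambda',q')=\langle\lambda',\hat\mu_k^0-\mu_k\rangle+q'r_k+2r_k^2.$$

**Lemma 2.** With probability at least $1-1/T$, the selected $q$ satisfies $b_k(\lambda^q,q)\ge0$ for all $k$ throughout the run.

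*Proof.* Feige's inequality [18, Theorem 1] states that independent nonnegative variables with means at most 1 satisfy $\mathbb P(\sum Y_t<\mathbb E\sum Y_t+1)\ge1/13$.

Fix the phase, the vector $(n_1,\dots,n_K)$, the value $q$ and the arm $k$. Given the arms, $\lambda^q$ depends only on earlier phases and on stream $0$. Apply Feige's inequality to $Y=(1-\langle\lambda^q,\phi(\mathsf R)\rangle)/2$ in each held-out stream. Except with probability $e^{-H/13}$,
$$\langle\lambda^q,\mu_k\rangle\le\max_{h\ge1}\langle\lambda^q,\hat\mu_k^h\rangle+2r_k^2.$$
There are at most $T^{K+3}$ choices of the fixed quantities. A union bound and the passing condition finish the proof. ∎

## 5 Regret analysis

For a given phase, arm and stream, let $W(n)$ be the sum of the first $n$ vectors $\phi(\mathsf R)-\mu_k$. Let $\mathcal N$ be the convex hull of all the vectors $\pm W(n)/\sqrt n$, $1\le n\le T$, over all phases, arms and streams. Define the seminorm $\|\lambda'\|=\max_{x\in\mathcal N}\langle\lambda',x\rangle$.

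Three quantities control the regret. The first measures the remainder in noise directions:
$$\mathsf S=1+\sup_{\rho\ge T^{-1/2}}\rho^{-2}\max_{x\in\rho\mathcal N}\omega(x).$$
The second measures how strongly the optimum responds to a bonus on one arm. Put $\varsigma^2=\sum_i\nu_i\lambda_i^2$ and
$$g_k(\beta)=\max_{u\in\Delta}\{\beta|u_k-w_k^\star|-\ell(u,0)\},\qquad 
\chi_k(\beta)=\min\Big\{\beta,\frac{g_k(\beta)}{w_k^\star+1/T}\Big\},$$
$$\mathsf G=\max_k\sup_{\rho\ge T^{-1/2}}\rho^{-2}\chi_k(\varsigma\rho).$$
The third, $\mathsf Z$, is the least number $\ge1$ with $\|\lambda\|\le\mathsf Z\varsigma$.

At every clock time, column $k$ of $\bar M-\hat M$ lies in $2r_k\mathcal N$. By (4), (5) and the Cauchy–Schwarz inequality, $y_p\in\sqrt{8K_T/m_p}\,\mathcal N$. At a given clock time in phase $p$, define
$$\rho^2=\frac{8K_T}{m_p}+\sum_k\hat w_kr_k^2,\qquad z=y_p+(\hat M-M)\hat w.$$
Then $\rho^2\ge K/T$, $\sum_k\hat w_kr_k\le\rho$, $y_p\in\rho\mathcal N$ and $z\in2\rho\mathcal N$.

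**Lemma 3.** On the event of Lemma 2, the selected $q$ satisfies $q+\|\lambda^q\|\le342(\|\lambda\|+\mathsf S\rho)$.

*Proof.* Write $y=y_p$, and let $\tilde v$ be the optimal value of (3) at $q$. Since $\ell(\hat w,z)\ge0$,
$$\tilde v\le v(M)+\langle\lambda,y\rangle+(\|\lambda\|+q)\rho+2\rho^2.$$
The value of (3) is nondecreasing in $q$. So for $q'\le q$ and $\lambda'=\lambda^{q'}$, the optimality conditions give
$$F(Mw+x)\le\tilde v+\langle\lambda',x-y\rangle-\sum_kw_kb_k(\lambda',q')\qquad\text{for all }w\in\Delta\text{ and all }x.\tag{6}$$
This inequality is affine in $(\lambda',q')$, so it also holds for convex combinations of such pairs.

Suppose a pair satisfies (6) and all its $b_k$ are nonnegative. Then
$$\omega(x)\ge\langle\lambda-\lambda',x-y\rangle-(\|\lambda\|+q)\rho-2\rho^2.$$
Let $x-y$ range over $16\rho\mathcal N$ and use $\omega(x)\le17^2\mathsf S\rho^2$. We obtain
$$\|\lambda'\|\le q/16+19(\|\lambda\|+\mathsf S\rho).\tag{7}$$
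By Lemma 2, this applies to $(\lambda^q,q)$.

Assume now that $q>304(\|\lambda\|+\mathsf S\rho)$. Then $q/2$ belongs to the grid, and the right side of (7) is below $q/8$. Consider the segment from $(\lambda^q,q)$ to $(\lambda^{q/2},q/2)$. On it, $b_k(\lambda',q')\ge(q/2-\|\lambda'\|)r_k$. Hence $\|\lambda'\|\le q/2$ implies (7), and so implies $\|\lambda'\|<q/8$.

The seminorm starts below $q/8$ and is continuous along the segment. Therefore $\|\lambda^{q/2}\|<q/8$. Since $\hat\mu_k^h-\hat\mu_k^0\in2r_k\mathcal N$, the value $q/2$ passes, which contradicts the choice of $q$.

Thus $q\le304(\|\lambda\|+\mathsf S\rho)$, and (7) gives the claim. ∎

**Lemma 4.** On the event of Lemma 2, $\ell(\hat w,z)\le C(\mathsf S+K\mathsf G\mathsf Z^2)\rho^2$.

*Proof.* Put $\hat\ell=\ell(\hat w,z)$ and $b=b(\lambda^q,q)$. Taking $x=z$ in (6) gives $\hat\ell\le\ell(w,z)+\langle b,\hat w-w\rangle$ for all $w\in\Delta$. By Lemmas 2 and 3,
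$$0\le b_k\le342(\mathsf Z\varsigma+\mathsf S\rho)r_k+2r_k^2.$$
Let $w^{(x)}$ minimize $\ell(\cdot,x)$, and choose $w=\frac12(w^\star+w^{(2z)})$. By convexity, $\ell(w,z)\le\omega(2z)/2\le8\mathsf S\rho^2$. With $\beta_k=684K\mathsf Z\varsigma r_k$, it follows that
$$\hat\ell\le C\mathsf S\rho^2+\frac1{2K}\sum_k\beta_k(\hat w_k-w_k)_+.\tag{8}$$

To bound the sum, we cancel the shift $z$ by averaging with $w^{(-z)}$. Put $u'=\frac12(\hat w+w^{(-z)})$ and $u''=\frac12(w+w^{(-z)})$. Convexity gives
$$2\ell(u',0)+2\ell(u'',0)\le\hat\ell+\ell(w,z)+2\omega(-z)\le\hat\ell+16\mathsf S\rho^2.$$
Since $\hat w-w=2(u'-u'')$, the definition of $g_k$ yields
$$\beta_k|\hat w_k-w_k|\le\hat\ell+16\mathsf S\rho^2+4g_k(\beta_k).$$
Term $k$ in (8) is also at most $\beta_k\hat w_k$, and it vanishes unless $\hat w_k\ge w_k^\star/2$. Consequently
$$\beta_k(\hat w_k-w_k)_+\le\hat\ell+16\mathsf S\rho^2+8(\hat w_k+1/T)\chi_k(\beta_k).$$
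Finally, $\chi_k(\beta_k)\le CK^2\mathsf G\mathsf Z^2r_k^2$ and $\sum_k(\hat w_k+1/T)r_k^2\le2\rho^2$. Substitute in (8) and move $\hat\ell/2$ to the left. ∎

**Proposition 2.** Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}(T)]\lesssim\mathbb E[\mathsf S+\mathsf G\mathsf Z^2]$.

*Proof.* Form the convex combination
$$(w^\circ,z^\circ)=\frac BT\sum_p\int_0^{m_p}(\hat w,z)\,dt+\Big(1-\frac BT\sum_pm_p\Big)(w^\star,0).$$
By (4),
$$\int_0^{m_p}z\,dt=m_py_p-m_{p+1}y_{p+1}+(\bar M-M)\int_0^{m_p}\hat w\,dt.$$
The first two terms telescope. The term that remains has $L$-norm at most 4, because the last phase has $m_p<2$.

In each phase, the number of blocks of arm $k$ differs from $\int\hat w_k\,dt$ by at most 1. Hence
$$T\|\bar w-w^\circ\|_1+T\|\bar z-z^\circ\|_L\lesssim1.$$
By (2) and convexity, $T\ell(\bar w,\bar z)\lesssim1+\sum_p\int\ell(\hat w,z)\,dt$.

On the event of Lemma 2, apply Lemma 4 together with $\int_0^{m_p}\rho^2dt\le9K_T$. Off that event, use $\ell(\bar w,\bar z)\le6$. Lemma 1 concludes the proof. ∎

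## 6 Remainder control for perturbed arms

We now bound $\mathsf S$, $\mathsf Z$ and $\mathsf G$ in expectation. The perturbation enters through one observation.

**Lemma 5.** Let $\tau_i>0$, and let $E$ be $E_{ik}$ or $e_i\mathbf 1^\top$. Suppose $f\ge0$ is Borel and $\int_{\mathbb R}f(M'+tE)\,dt\le a$ for every matrix $M'$. Then $\mathbb Ef(M)\le Ka/(2\tau_i)$.

*Proof.* Given the other rows, row $i$ is uniform on a cube of side $2\tau_i$. The cube is covered by the lines of direction $E$ through at most $K$ of its faces. For each of these faces, the map $(M',t)\mapsto M'+tE$ has Jacobian 1. ∎

### 6.1 Shifts in noise directions

A concave $L_i$-Lipschitz function $h$ on $\mathbb R$ satisfies
$$\int\big(2h(t)-h(t+a)-h(t-a)\big)dt=a^2\big(h'(-\infty)-h'(+\infty)\big)\le2L_ia^2.$$
Apply this to $h(t)=v(M'+te_i\mathbf 1^\top)$. Lemma 5 and (2) give
$$\mathbb E\,\delta(ae_i)\le L_i\min\{Ka^2/\tau_i,\ 2|a|\}.\tag{9}$$
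The same bound holds when $M$ is replaced by a fixed translate.

**Proposition 3.** We have $\mathbb E\,\mathsf S\lesssim1+V$ and $\mathbb E[\mathsf Z^2\mid P^1,\dots,P^K]\lesssim1$.

*Proof.* Fix a stream and a group $\mathcal G$, and let $W^{\mathcal G}$ keep only the coordinates in $\mathcal G$. Let $\eta$ be independent of everything else and supported on $\mathcal G$. Its coordinates are independent, and $\eta_i$ is a difference of two independent Poisson variables of mean $N\nu_i/2$. We claim that for fixed arms and every convex $f\ge0$,
$$\mathbb E\max_{n\le N}f(W^{\mathcal G}(n))\le4\,\mathbb Ef(2\eta).\tag{10}$$

Symmetrization and Lévy's reflection argument bound the left side by $2\,\mathbb Ef\big(2\sum_{t\le N}\varepsilon_t\phi^{\mathcal G}(\mathsf R_t)\big)$, with independent signs $\varepsilon_t$. Each $\phi^{\mathcal G}(\mathsf R_t)$ has at most one nonzero entry. By the contraction principle, we may replace that entry by 1.

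The resulting expectation is nondecreasing in $N$, and $\mathbb P(\mathrm{Poisson}(N)\ge N)\ge1/2$. So we may replace $N$ by a Poisson variable at the cost of a factor 2. The coordinates are then independent differences of Poisson variables. Adding independent centered terms raises their intensities to $N\nu_i/2$, which proves (10).

Next average over the arms. By symmetry, $\mathbb E\,\delta(a\eta)=2\,\mathbb E[v(M)-v(M+a\eta\mathbf 1^\top)]$. Add the coordinates of $\eta$ one at a time. Each is symmetric and independent of $M$ and of the previous ones, so (9) applies at each step. For $a>0$,
$$\mathbb E\,\delta(a\eta)\le\sum_{i\in\mathcal G}L_i\min\big\{Ka^2N\nu_i/\tau_i,\ 2a\sqrt{N\nu_i}\big\}.$$
Convexity gives $\delta(x)\le J^{-1}\sum_{\mathcal G}\delta(Jx^{\mathcal G})$. Therefore, for $\rho\ge T^{-1/2}$,
$$\mathbb E\max_{n\le N}\delta\big(2\rho W(n)/\sqrt N\big)\lesssim\rho^2V.$$

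The maximum of $\omega$ on $\rho\mathcal N$ is attained at one of the points $\pm\rho W(n)/\sqrt n$, and $\delta$ is nondecreasing along rays. Sum the last bound over phases, arms, streams, dyadic integers $N\le2T$, and dyadic $\rho\in[T^{-1/2},2\sqrt T]$. For $\rho\ge\sqrt T$, (2) gives $\omega\le4\rho^2$ on $\rho\mathcal N$. This proves the first claim.

For the second, note that $P^k\langle\lambda,\phi\rangle^2\le J\varsigma^2$. Apply Doob's $L^2$ inequality to $\langle\lambda,W(n)\rangle$ on each dyadic range of $n$, and sum over ranges, phases, arms and streams. ∎

### 6.2 Response to a bonus

A bonus on one arm is not a perturbation of $M$, so Lemma 5 does not apply to it directly. We compare it with a change in a single entry of $M$.

Let $(w',\lambda')$ be the selected pair for $M'=M+a'E_{ik}$. The optimality conditions at $M'$ and at $M$ give
$$F(Mu+x)\le v(M')+\langle\lambda',x\rangle-a'\lambda_i'u_k,\qquad v(M')\le v(M)+a'\lambda_iw_k'.$$
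Consequently
$$\ell(u,x)\ge\langle\lambda-\lambda',x\rangle+a'(\lambda_i'u_k-\lambda_iw_k').\tag{11}$$
For $a>0$, define
$$\Theta_{ik}(a)=\sum_{a'=\pm a}\frac{|\lambda_iw_k'-\lambda_i'w_k^\star|}{\max(w_k^\star,w_k')+1/T}.$$

**Lemma 6.** If $\tau_i>0$, then $\mathbb E\,\Theta_{ik}(a)\le4KaL_i\log(1+T)/\tau_i$.

*Proof.* Fix a line $M+tE_{ik}$, and let $\zeta(t)\in[-L_i,L_i]\times[0,1]$ be the pair $(\lambda_i,w_k^\star)$ at parameter $t$. Taking $(u,x)=(w^\star,0)$ in (11) shows that $\det(\zeta(t),\zeta(t'))\ge0$ whenever $t\le t'$.

Consider the triangles with vertices $0$, $\zeta(t+na)$ and $\zeta(t+(n+1)a)$, for $n\in\mathbb Z$. By bilinearity, a point of one triangle and a point of a later triangle have nonnegative determinant. Every nonempty open set contains a pair with negative determinant, so the triangles have disjoint interiors.

A term of $\Theta_{ik}(a)$ is at most twice the integral of $(x_2+1/T)^{-1}$ over the corresponding triangle. For either sign, the sum over $n$ is therefore at most $4L_i\log(1+T)$. Integrating over $t\in[0,a)$ bounds the line integral of $\Theta_{ik}(a)$ by $8aL_i\log(1+T)$. Now apply Lemma 5. ∎

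**Lemma 7.** If $0<\beta\le a|\lambda_i|/2$, then $\chi_k(\beta)\le\delta(9ae_i)+4a\,\Theta_{ik}(a)$.

*Proof.* Since $\chi_k(\beta)\le\beta$, we may assume $\delta(9ae_i)<a|\lambda_i|/2$. For $a'=\pm a$, take $x=\pm9ae_i$ in (11) to get
$$\delta(9ae_i)\ge9a|\lambda_i-\lambda_i'|-a(|\lambda_i|+|\lambda_i'|)\ge8a|\lambda_i-\lambda_i'|-2a|\lambda_i|.$$
Thus $|\lambda_i-\lambda_i'|\le|\lambda_i|/2$.

Let $u$ attain $g_k(\beta)$, and choose the sign of $a'$ so that $a'\lambda_i(u_k-w_k^\star)\ge0$. Then $\beta|u_k-w_k^\star|\le a'\lambda_i'(u_k-w_k^\star)$. By (11) with $x=0$,
$$g_k(\beta)\le a|\lambda_iw_k'-\lambda_i'w_k^\star|.$$
If $w_k'+1/T\le4(w_k^\star+1/T)$, this proves the lemma. Otherwise $w_k'>4w_k^\star+3/T$, and
$$|\lambda_iw_k'-\lambda_i'w_k^\star|\ge|\lambda_i|\big(w_k'-\tfrac32w_k^\star\big)\ge\tfrac14|\lambda_i|(w_k'+1/T).$$
In that case $\beta\le2a\,\Theta_{ik}(a)$. ∎

**Proposition 4.** We have $\mathbb E\,\mathsf G\lesssim1+V$.

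*Proof.* Let $\mathcal I'=\{i:\nu_i/\tau_i\le\sqrt{\nu_iT}\}$. For $i\in\mathcal I'$ put
$$\Gamma_i=L_i+\sum_k\ \sum_{a\in[1/T,1]\text{ dyadic}}\frac{\delta(9ae_i)+4a\,\Theta_{ik}(a)}{a^2}.$$
By (9), Lemma 6 and $\tau_i\le1$, we have $\mathbb E\,\Gamma_i\lesssim L_i/\tau_i$. For $\beta>1/T$,
$$\lambda_i^2\chi_k(\beta)\le16\Gamma_i\beta^2.\tag{12}$$
To see this, assume $\lambda_i\neq0$ and let $a_0=2\beta/|\lambda_i|>1/T$. If $a_0\le1$, round it up to a dyadic number and use Lemma 7. If $a_0>1$, use $\chi_k(\beta)\le\beta\le L_ia_0^2$.

Now take $\beta=\varsigma\rho$ with $\rho\ge T^{-1/2}$. There are three cases.

- If $\beta\le1/T$, then $\chi_k(\beta)\le\rho^2$.
- If $\sum_{i\notin\mathcal I'}\nu_i\lambda_i^2\ge\varsigma^2/2$, then $\varsigma\le2\sum_{i\notin\mathcal I'}L_i\sqrt{\nu_i}\le2V/\sqrt T$. Hence $\chi_k(\beta)\le2V\rho^2$.
- Otherwise, multiply (12) by $\nu_i$ and sum over $\mathcal I'$. This gives $\chi_k(\beta)\le32\rho^2\sum_{i\in\mathcal I'}\nu_i\Gamma_i$.

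Thus $\mathsf G\le1+2V+32\sum_{i\in\mathcal I'}\nu_i\Gamma_i$, and we take expectations. ∎

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}(T)]\le C(KJ\log T)^C\Big(1+\sum_{i\in\mathcal I}L_i\min\Big\{\frac{\nu_i}{\tau_i},\sqrt{\nu_iT}\Big\}\Big),$$
with $C$ universal. The algorithm does not use $\tau_i$ or $\nu_i$.

*Proof.* Combine Propositions 2, 3 and 4, noting that $\mathsf G$ depends only on the arms. ∎

## 7 Applications

### 7.1 Utilities with Hölder influence functions

**Theorem 2.** Let $\mathfrak U\in\mathcal U_\alpha$. For each $T$ there is a policy such that, for all base laws, all $s\ge0$ and all $\sigma\in(0,1/2]$,
$$\mathbb E[\mathrm{Reg}(T)]\le\frac{C(K\log T)^C}{\sigma}\,T^{1-\kappa},\qquad\kappa=\min\Big\{1,\frac\alpha D,\frac{\alpha+s}{D+2s}\Big\}.$$
On arbitrary unperturbed arms, the same policy has $\mathrm{Reg}(T)\le C(K\log T)^CT^{1-\min\{1/2,\alpha/D\}}$. The constant $C$ depends only on $\alpha$, $D$ and the basis.

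*Proof.* Let $j_T=\lceil\alpha^{-1}\log_2T\rceil$ if $\alpha\ge D/2$, and $j_T=\lceil D^{-1}\log_2T\rceil$ otherwise. Let $\phi$ consist of the wavelets of levels $j\le j_T$, so that $J\le C\log T$. Define
$$F(x)=\sup_Q\Big\{\mathfrak U(Q)-\sum_{j\le j_T}2^{-j\alpha}\sum_{i\in\mathcal I_j}|x_i-Q\psi_i|\Big\}.$$
The expression in braces is jointly concave in $(x,Q)$, so $F$ is concave. Since $\sum_{i\in\mathcal I_j}|\psi_i|\le C_0$,
$$0\le F(P\phi)-\mathfrak U(P)\le C2^{-j_T\alpha}.$$
Replacing $\mathfrak U$ by $F(P\phi)$ therefore changes the regret by at most $C$ if $\alpha\ge D/2$, and by at most $CT^{1-\alpha/D}$ otherwise.

Put $C_1=C_0\sum_{j\ge0}2^{-j\alpha}$. Then $F/C_1$ satisfies Assumption 1 with $L_i=2^{-j\alpha}/C_1$. By orthogonality, (1) satisfies Assumption 2 with
$$\tau_i=\frac{c_1\sigma\,2^{-j(s+D)}}{16C_0(j+1)^4},\qquad 
\nu_i=2\,\mathrm{Leb}(\psi_i\ne0)+\sum_kP_0^k(\psi_i\ne0).$$
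On each level $\sum_i\nu_i\le CK$, and hence $\sum_i\sqrt{\nu_i}\le C\sqrt K\,2^{jD/2}$. It follows that
$$V\le CK\log^4T\sum_{j\le j_T}\min\big\{\sigma^{-1}2^{j(s+D-\alpha)},\ \sqrt T\,2^{j(D/2-\alpha)}\big\}.$$

If $\alpha\ge D/2$, use the first entry of the minimum when $2^j\le T^{1/(D+2s)}$, and the second otherwise. Each term is then at most $\sigma^{-1}T^{1-\kappa}$. If $\alpha<D/2$, or if $\sigma=0$, use the second entry throughout. Each term is then at most $CT^{1-\min\{1/2,\alpha/D\}}$. Theorem 1 gives both claims. ∎

### 7.2 Wasserstein-Lipschitz utilities

**Corollary 1.** Let $\mathfrak U$ be concave and 1-Lipschitz for $W_1$ on the laws on $[0,1]$. Then the policy of Theorem 2 satisfies
$$\mathbb E[\mathrm{Reg}(T)]\le C\sigma^{-1}(K\log T)^C\,T^{s/(2s+1)}.$$

*Proof.* Use $W_1\le Cd_1$ and take $\alpha=D=1$. ∎

Up to a constant factor, the corollary applies to the variance, and to $-W_1(\cdot,Q)$ and $-W_2^2(\cdot,Q)$ for every target $Q$ on $[0,1]$. It also applies to concave Lipschitz distortion riskmetrics. The class is closed under pointwise infima, so it includes robust matching against any family of targets. Neither the base laws nor the targets need a density.

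## 8 Lower bound

**Theorem 3.** Fix $K\ge2$, $s\ge0$ and $\sigma\in(0,1/2]$, and suppose $\kappa<1$. For all large $T$ there is $\mathfrak U\in\mathcal U_\alpha$ such that every policy satisfies, for some base laws,
$$\mathbb E[\mathrm{Reg}^\circ(T)]\ge c\,\frac{T^{1-\kappa}}{\log^{11}T},$$
with $c$ independent of $T$. When $\alpha=1$, the utility can be taken 1-Lipschitz for $W_1$.

When $\kappa=1$, Theorem 2 is already polylogarithmic. The exponent is therefore sharp in all cases.

*Proof.* We construct arms on which the utility is effectively linear, with a slope whose sign is hard to learn.

*Construction.* Let $s'=s$ if $\alpha\ge D/2$, and $s'=0$ otherwise, so that $\kappa=(\alpha+s')/(D+2s')$. Choose $j$ with $2^{j(D+2s')}\asymp T/\log^8T$. Take a group $\mathcal G\subset\mathcal I_j$ of $n\asymp2^{jD}$ functions with disjoint supports. Set
$$a=2^{-js'}/16,\qquad q=\lceil\log T\rceil,\qquad \gamma=\tfrac a2\big(1-\cos(\pi/q)\big)\asymp a/q^2.$$
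Write $\theta_i(P)=P\psi_i/\int\psi_i^2$, and define
$$\mathfrak U(P)=\frac{c_22^{-j\alpha}}n\sum_{i\in\mathcal G}\Big(\frac{\theta_i(P)}{2q}-\theta_i(P)_+\Big).$$
For a small constant $c_2$, this belongs to $\mathcal U_\alpha$. When $\alpha=1$ it is also $W_1$-Lipschitz, because every sum $2^{-j}\sum_{\mathcal G}\pm\psi_i$ is $C$-Lipschitz.

Under hypothesis $b\in\{0,1\}$, draw independent $Z_i$ uniformly from $\{1,\dots,q\}$ and put
$$\vartheta_i=a\cos\big(\pi(2Z_i+b)/q\big)-a+\gamma.$$
Then $\gamma\le|\vartheta_i|\le2a$. The variable $\vartheta_i$ is positive with probability $1/q$ if $b=0$, and never if $b=1$. Its moments of order below $q$ agree under the two hypotheses. Indeed, the average of a trigonometric polynomial of degree below $q$ over $q$ equally spaced angles is its constant term.

Give arm $k$ the base density
$$1+\frac1{1-\sigma}\sum_{i\in\mathcal G}\Big(\vartheta_i-\frac\gamma2\mathbf 1_{\{k\ne1\}}\Big)\psi_i.$$
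The contamination changes each coefficient of level $j$ by $O(a/\log^4T)=o(\gamma)$. Hence, uniformly in $i$ and $k$,
$$\theta_i(P^k)=\vartheta_i-\tfrac\gamma2\mathbf 1_{\{k\ne1\}}+o(\gamma).\tag{13}$$

*Reduction to a linear utility.* All arm densities are at most 2. Under any policy, Bernstein's inequality for martingales shows that $\theta_i(\mathsf P_T^\pi)$ is within $\gamma/4$ of $T^{-1}\sum_t\theta_i(P^{\mathsf A_t})$, except with probability
$$2\exp(-c\gamma^2T2^{-jD})\le2\exp(-c\log^4T).$$
By (13), with probability $1-o(1/T)$ every $\theta_i(\mathsf P_T^\pi)$ has the sign of $\vartheta_i$. On that event $\mathfrak U(\mathsf P_T^\pi)=\mathfrak L(\mathsf P_T^\pi)$, where
$$\mathfrak L(P)=\frac{c_22^{-j\alpha}}n\sum_{i\in\mathcal G}\Big(\frac1{2q}-\mathbf 1_{\{\vartheta_i>0\}}\Big)\theta_i(P).$$
Both functionals are uniformly bounded. So $\mathrm{Reg}^\circ(T)$ equals the ordinary bandit regret for the arm values $\mathfrak L(P^k)$, up to $o(1)$.

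Put $\varepsilon=c_22^{-j\alpha}\gamma/(10q)$. If $b=1$, then (13) shows that arm 1 is better than every other arm by at least $\varepsilon$. If $b=0$, the fraction of positive $\vartheta_i$ is at least $3/(4q)$ with probability tending to one. On that event, arm 1 is worse than every other arm by at least $\varepsilon$.

*Indistinguishability.* Let $N=\lfloor2^{jD}/(16Kc_1a^2)\rfloor\asymp T/\log^8T$. Condition on $\xi$. Arm $k$ then has density $f_k+\sum_i\vartheta_i\psi_i$, where $f_k\ge1/2$ does not depend on $\vartheta$.

Draw a $\mathrm{Poisson}(2N)$ number of rewards from each arm. Under either hypothesis, the observations in the supports of the different $\psi_i$ are independent, and those outside carry no information. On one support, the likelihood ratios $\Lambda_\vartheta$ relative to $\vartheta_i=0$ satisfy, under that reference law,
$$\mathbb E[\Lambda_\vartheta\Lambda_{\vartheta'}]=e^{z\vartheta\vartheta'},\qquad z=2N\sum_k\int\frac{\psi_i^2}{f_k}\le\frac1{4a^2}.$$
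The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{l\ge q}\frac{z^l}{l!}\big(\mathbb E_{b=0}\vartheta_i^l-\mathbb E_{b=1}\vartheta_i^l\big)^2\le\frac8{q!}.$$
The total variation between the two experiments is at most $n\sqrt{8/q!}=o(1)$. With probability tending to one, each arm supplies at least $N$ rewards. Hence the laws of the first $N$ rounds under the two hypotheses are at total variation $o(1)$.

*Conclusion.* Consider the event that arm 1 receives at least half of the first $N$ pulls. Under $b=0$, it costs at least $\varepsilon N/2$ outside an event of probability $o(1)$. Under $b=1$, its complement costs at least $\varepsilon N/2$. The regret averaged over $b$, $\vartheta$ and $\xi$ is thus at least
$$c\,\varepsilon N\ge c\,T\,2^{-j(\alpha+s')}/\log^{11}T\ge c\,T^{1-\kappa}/\log^{11}T.$$
Since $\vartheta$ is independent of $\xi$, some choice of base laws attains this bound. ∎

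## 9 Concluding remarks

Stationary mixtures determine the limiting value of a concave statistical utility, but not the best speed at which it can be approached. For perturbed arms that speed is $T^{-\kappa}$, up to logarithms, against both the infinite-horizon optimum and the finite-horizon oracle.

The result is minimax over a class of utilities, so a particular utility may admit a faster rate. We have not optimized the powers of $K$ and $\log T$. The policy also needs the horizon and exact solutions of the concave programs (3). Finding the sharp dependence on $K$, and a horizon-free policy with the same exponent, remains open.
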